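# Bootstrap model selection for dependent and heterogeneous data: finite sample bounds with an optimal remainder

Claude

*Autonomous unpublished manuscript*

**Abstract** A finite sample oracle inequality is proved for penalized model selection under the conditional risk of an adapted sequence. Its leading term is $1+\varepsilon$ times the Gaussian complexity of the model, which can be estimated by the wild bootstrap. Dependence enters only through a remainder of order $\ell\sqrt m/n+\ell^{3/4}\sqrt{\kappa/n}$. Here $\ell$ is the logarithmic size of the model, $m$ is a block length, and $\kappa$ measures revisions to forecasts of second moments beyond lag $m$. No selection rule can improve the order of either term. Stationarity is not required and classification losses are allowed.

**Keywords** Gaussian comparison · Martingale · Oracle inequality · Wild bootstrap

## 1 Introduction

This paper determines the finite sample cost of dependence when a model is selected with a Gaussian or wild bootstrap penalty. An explicit upper bound is derived, and it is matched by a lower bound for all selection rules.

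Resampling penalties are well understood for independent data (Koltchinskii 2001; Bartlett et al. 2002; Fromont 2007; Arlot 2009). Sancetta (2010) showed that they remain asymptotically valid for dependent heterogeneous data, provided risk is defined through conditional expectations. His bound contains an unspecified sequence $r_n\to0$, charges every model with the worst variance and entropy, and excludes discontinuous losses.

Later work has followed three routes. Sequential complexities apply to every process, but they are worst case quantities (Rakhlin et al. 2015). Under mixing, sharp bounds are known for particular problems, such as density estimation (Lerasle 2011) and least squares (Ziemann et al. 2024). Closest to this paper are Gaussian approximations for maxima of martingales (Belloni and Oliveira 2018; Cattaneo et al. 2022; Su and Sun 2026) and of stationary causal processes (Jirak et al. 2026). For bounded $d$-dimensional martingales with unit variances, whose predictable quadratic variation is entrywise within $\Delta$ of its mean, Su and Sun bound the error over rectangles by a multiple of
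$$g\,\{n^{-1/2}\ln(edn)+\sqrt\Delta\,\ln(ed)\},$$
where $g$ is the expected Gaussian maximum. They also show that, without a restriction on $g$, such an approximation requires $\ln d=o(n^{1/3})$, even when $\Delta=0$.

An oracle inequality needs only a one sided comparison, but it needs it at exponentially small probabilities. We prove a comparison of this kind, resembling the inequality of Bousquet (2002), for martingales with random quadratic variation. For $m$-dependent data its remainder is $o(\sqrt{\ln d})$ throughout the range $\ln d=o(n/m)$, and this range cannot be enlarged.

Background is given next. Section 2 contains the oracle inequality, its bootstrap version and the lower bound. Section 3 contains the proofs.

### 1.1 Background

#### 1.1.1 Conditional risk

Let $Z_i\in\mathcal Z_i$ be adapted to a filtration whose initial sigma algebra is trivial, and let $\mathbb E_i$ denote conditional expectation at time $i$. Set $\mathbb E_i=\mathbb E$ for $i\le0$ and $\mathbb E_i=\mathbb E_n$ for $i>n$. The prequential risk (Dawid 1984), the empirical risk and their scaled difference are
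$$\mathcal R(f)=\frac1n\sum_{i=1}^n\mathbb E_{i-1}f(Z_i),\qquad \mathcal R_n(f)=\frac1n\sum_{i=1}^nf(Z_i),\qquad Y_n(f)=\sqrt n\,[\mathcal R(f)-\mathcal R_n(f)].$$
An estimator is substituted for $f$ only after the conditional expectations have been taken. Given countably many models $\mathfrak F_k$, let $(\hat k,\hat f)$ minimize $\mathcal R_n(f)+pen_n(\mathfrak F_k)/\sqrt n$ over $k$ and $f\in\mathfrak F_k$. We assume that suprema are measurable and that this minimum is attained.

#### 1.1.2 The asymptotic bound

Put $d_n(f,g)^2=n^{-1}\sum_i\sup_{z\in\mathcal Z_i}|f(z)-g(z)|^2$, and let $N(u,\mathfrak F_k,d)$ be the covering number with centres in $\mathfrak F_k$. Sancetta considers $K$ models of bounded functions under two assumptions.

* **(S1)** For all $f,g$ in a model, $n^{-1}\sum_i[(1-\mathbb E_{i-1})f(Z_i)][(1-\mathbb E_{i-1})g(Z_i)]$ converges in probability to a nonrandom $\sigma(f,g)$.
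* **(S2)** $d_n$ is at most a constant times $d_\infty=\lim d_n$, and $\int_0^\infty\sqrt{\ln N(u,\mathfrak F_k,d_\infty)}\,du<\infty$.

Let $\mathbb G$ be the centred Gaussian process with covariance $\sigma$, and let $\sigma_{\mathfrak F}^2$ be its largest variance. Suppose that the penalties converge suitably to limits $pen_\infty(\mathfrak F_k)\ge\mathbb E\sup_{\mathfrak F_k}\mathbb G$. His Theorem 1 states that, for fixed $f_k\in\mathfrak F_k$, with probability at least $1-e^{-\tau}$,
$$\sqrt n\,[\mathcal R(\hat f)-\mathcal R(f_k)]\le pen_\infty(\mathfrak F_k)+8\sqrt{2(\ln K+\tau)\sigma_{\mathfrak F}^2+CH_{\mathfrak F}^2\ln(1+r_nKe^\tau)},\tag{1}$$
where $H_{\mathfrak F}$ bounds the entropy integrals and $r_n\to0$ at an unknown rate.

## 2 Finite sample risk minimization for dependent heterogeneous data

**Notation 1** Let $c_i(f)$ be any quantity known at time $i-1$, and put $\zeta_i(f)=f(Z_i)-c_i(f)$. The choice $c_i(f)=\mathbb E_{i-1}f(Z_i)$ corresponds to (S1), and $c_i=0$ to the usual wild bootstrap. For a finite class $\mathfrak G$, regard $\zeta_i$ as a vector in $\mathbb R^{\mathfrak G}$. For an integer $1\le m\le n$, define
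$$Q_a=\frac1n\sum_{(a-1)m<i\le am\wedge n}\zeta_i\zeta_i^\top\quad(a\ge1),\qquad Q=\sum_aQ_a,\qquad\Sigma=\mathbb EQ .$$
The norm $\|\cdot\|$ is the largest absolute entry of a vector or matrix. For $A\succeq0$, $G_A$ is a centred Gaussian vector with covariance $A$.

**Definition 1** The revision made during block $a$, and the total revision, are
$$D_a=(\mathbb E_{am}-\mathbb E_{(a-1)m})\sum_{a'\ge a+2}Q_{a'},\qquad \mathcal K(\mathfrak G,m)^2=\sum_{a\ge1}\big(\|D_a\|^2+\mathbb E_{(a-1)m}\|D_a\|^2\big).$$

This is a projective coefficient in the tradition of Hannan (1973). It concerns only products of two losses.

Fix $\tau>0$, $\varepsilon\in(0,1]$, weights $x_k$ with $\sum_ke^{-x_k}\le1$, and an event $\Omega_0$. Put $t_k=\tau+x_k$. We say that a statement holds *on $\Omega_0$ up to probability $p$* if the probability that $\Omega_0$ occurs and the statement fails is at most $p$.

**Condition 1** For each $k$ there are a nonrandom finite set $\mathfrak G_k\subset\mathfrak F_k$ and constants $b_k>0$, $m_k$, $\kappa_k$ such that $|\zeta_i(f)|\le b_k$ for all $i$ and $f\in\mathfrak G_k$, and $\mathcal K(\mathfrak G_k,m_k)\le\kappa_k$ on $\Omega_0$.

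**Notation 2** With $\Sigma$ computed on $\mathfrak G_k$, put
$$w_k=\mathbb E\max_{f\in\mathfrak G_k}G_\Sigma(f),\qquad\sigma_k^2=\max_{f\in\mathfrak G_k}\Sigma(f,f),\qquad\Gamma_k=w_k+\sigma_k\sqrt{2t_k},$$
$$\ell_k=1+t_k+\ln|\mathfrak G_k|,\qquad\rho_k=\frac{200\,b_k\ell_k}{\varepsilon}\sqrt{\frac{m_k}n}+\frac{16\,\ell_k^{3/4}\kappa_k^{1/2}}{\varepsilon^{1/4}}.\tag{2}$$

**Condition 2** For each $k$ one of the following holds, and $\omega_k$ is defined accordingly.

(i) $\mathfrak G_k=\mathfrak F_k$. Then $\omega_k=0$.

(ii) $\mathfrak G_k$ is an $s$-net of $\mathfrak F_k$ for $d_n$. Then $\omega_k=6\int_0^s\sqrt{\ln N(u,\mathfrak F_k,d_n)}\,du+4s\sqrt{1+t_k}$.

(iii) $\mathfrak F_k$ is covered by at most $|\mathfrak G_k|$ nonrandom brackets $[l,u]$. Each contains an element of $\mathfrak G_k$, satisfies $u-l\le b_k$, and satisfies $\mathcal R(u-l)\le s$ on $\Omega_0$. Then $\omega_k=3s\sqrt n+2b_k\ell_k/\sqrt n$.

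**Theorem 1** *Suppose Conditions 1 and 2 hold, and fix $k$ and $f_k\in\mathfrak G_k$. For arbitrary, possibly data dependent, penalties, on $\Omega_0$ up to probability $3e^{-\tau}$,*
$$\begin{aligned}\sqrt n\,[\mathcal R(\hat f)-\mathcal R(f_k)]\le{}&pen_n(\mathfrak F_k)+(1+\varepsilon)\sigma_k\sqrt{2\tau}+\rho_k\\&+\sup_j\big\{(1+\varepsilon)\Gamma_j+\rho_j+\omega_j-pen_n(\mathfrak F_j)\big\}.\end{aligned}$$

*Remark 1* Any fixed bounded $f_k\in\mathfrak F_k$ may be added to $\mathfrak G_k$. If $pen_n(\mathfrak F_j)\ge(1+\varepsilon)\Gamma_j+\rho_j+\omega_j$ for all $j$, the supremum can be dropped, and the bound then involves model $k$ alone. In this case there may be infinitely many models.

The following examples verify Condition 1. The index $k$ is omitted and $\varepsilon$ is fixed.

*Example 1* Suppose $\|(\mathbb E_i-\mathbb E)\zeta_{i+l}\zeta_{i+l}^\top\|\le b^2\gamma_l$ almost surely for all $i$ and $l$. When $c_i=0$, a possibly nonstationary $\varphi$-mixing sequence satisfies this with $\gamma_l=2\varphi(l)$. The tower law gives $\|D_a\|\le2b^2n^{-1}\sum_{m<l\le n}\gamma_l$. There are at most $2n/m$ blocks, so $\Omega_0$ can be taken to have probability one, with
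$$\kappa=4b^2(nm)^{-1/2}\sum_{m<l\le n}\gamma_l .$$
For $\ell\le n$, the remainder in the risk has the following orders.

| Dependence | Block length | Order of $\rho/\sqrt n$ |
|---|---|---|
| $m$-dependent | $m$ | $b\ell\sqrt m/n$ |
| $\gamma_l$ decays geometrically | $\asymp\ln n$ | $b\ell\sqrt{\ln n}/n$ |
| $\gamma_l=O(l^{-\nu})$, $\nu>1$ | $\asymp(n/\ell)^{1/(1+2\nu)}$ | $b(\ell/n)^{1/2+\nu/(1+2\nu)}$ |

*Example 2* Suppose only that $\mathbb E\|Q-S\|^2\le(mb^2/n)^2$ for some nonrandom matrix $S$. This is a quantitative form of (S1). Since
$$D_a=(\mathbb E_{am}-\mathbb E_{(a-1)m})(Q-S-Q_a-Q_{a+1})$$
and $\|Q_a\|\le mb^2/n$, we have $\mathbb E\|D_a\|^2\le(6mb^2/n)^2$. Hence $\mathbb E\mathcal K^2\le144b^4m/n$, whatever the size of $\mathfrak G$.

It follows that the limiting form of (1) is recovered without any additional assumption.

**Corollary 1** *Let $K$ fixed models of bounded functions satisfy (S1) and (S2), and let $pen_n(\mathfrak F_j)\ge\mathbb E\sup_{\mathfrak F_j}\mathbb G-o_p(1)$ for all $j$. For $f_k\in\mathfrak F_k$ and $\delta>0$, with probability at least $1-3e^{-\tau}-o(1)$,*
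$$\sqrt n\,[\mathcal R(\hat f)-\mathcal R(f_k)]\le pen_n(\mathfrak F_k)+2\sigma_{\mathfrak F}\sqrt{2(\ln K+\tau)}+\delta .$$

Given an entropy bound, the unspecified term in (1) is replaced by a rate.

**Corollary 2** *Suppose $|\zeta_i|\le1$ on $\mathfrak F_k$, and $\mathcal K(\mathfrak G,m)\le\kappa\le1$ on $\Omega_0$ for every finite $\mathfrak G\subset\mathfrak F_k$. Then $\mathfrak G_k\ni f_k$ can be chosen so that the following hold.*

(i) *If $\ln N(u,\mathfrak F_k,d_n)\le Au^{-p}$ for all $u>0$, where $0<p<2$, then*
$$\rho_k+\omega_k\le C(A,p,\varepsilon,t_k)\big\{(m/n)^{(2-p)/(4+2p)}+\kappa^{(2-p)/(4+p)}\big\}.$$

(ii) *Let $A\ge e$ and $d\ge1$. Suppose that, for every $s\le1$, $\mathfrak F_k$ is covered by $(A/s)^d$ balls of $d_n$-radius $s$, or that it is so covered by brackets as in Condition 2(iii). With $\ell=t_k+d\ln(An)$,*
$$\rho_k+\omega_k\le C(\varepsilon)\big\{\ell\sqrt{m/n}+\ell^{3/4}\kappa^{1/2}\big\}.$$

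### 2.1 Wild bootstrap penalties

Take the $c_i$ to be observable, for instance zero. Let $\pi_i$ be iid and independent of the data, with mean zero, variance one and $\mathbb Ee^{s|\pi_1|}<\infty$ for some $s>0$. Bounded, Gaussian and centred Poisson weights all qualify. With $\mathbb E^*$ denoting expectation over the weights, put
$$\hat w(\mathfrak H)=\mathbb E^*\sup_{f\in\mathfrak H}\frac1{\sqrt n}\sum_{i=1}^n\pi_i\zeta_i(f),\qquad\hat\sigma(\mathfrak H)^2=\sup_{f\in\mathfrak H}\frac1n\sum_{i=1}^n\zeta_i(f)^2,$$
and $\hat\Gamma_k(\mathfrak H)=\hat w(\mathfrak H)+\hat\sigma(\mathfrak H)\sqrt{2t_k}$.

**Theorem 2** *There is a constant $C$, depending only on the law of the weights, with the following properties. Under Condition 1, on $\Omega_0$ up to probability $e^{-\tau}$, for all $j$,*
$$\Gamma_j\le(1+\varepsilon)\hat\Gamma_j(\mathfrak G_j)+C\rho_j,\qquad\hat\Gamma_j(\mathfrak G_j)\le(1+\varepsilon)\Gamma_j+C\rho_j.\tag{3}$$
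*Suppose also that Condition 2 holds and that $pen_n(\mathfrak F_j)=(1+\varepsilon)\hat\Gamma_j(\mathfrak H_j)$, where $\mathfrak G_j\subset\mathfrak H_j\subset\mathfrak F_j$. Then, for fixed $f_k\in\mathfrak G_k$, on $\Omega_0$ up to probability $4e^{-\tau}$,*
$$\sqrt n\,[\mathcal R(\hat f)-\mathcal R(f_k)]\le pen_n(\mathfrak F_k)+(1+\varepsilon)\sigma_k\sqrt{2\tau}+C\rho_k+\sup_j(C\rho_j+\omega_j).$$
*The supremum disappears if $C\rho_j+\omega_j$ is added to each penalty.*

With $\mathfrak H_j=\mathfrak F_j$, the penalty uses neither the nets nor $m_j$ nor $\kappa_j$. These can then be chosen to optimize the bound.

### 2.2 Optimality of the remainder

**Theorem 3** *Let $b>0$, let $M,J,h$ be positive integers with $MJh\le n$, and put $\gamma=bMJ\sqrt{h/n}$. There are two models of losses bounded by $b$, with $|\mathfrak F_1|=1$ and $|\mathfrak F_2|=2^{MJ}$, and a finite family of laws for the sample, with the following properties. Use the natural filtration, $c_i=0$ and $\mathfrak G_k=\mathfrak F_k$. Under each law,*
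$$\max_k\max\{w_k,\sigma_k,\hat w(\mathfrak F_k),\hat\sigma(\mathfrak F_k)\}\le8\gamma/\sqrt J,\qquad\mathcal K(\mathfrak F_1,m)=0,\tag{4}$$
*and moreover:*

(i) *if $m\ge Jh$, the sample is $m$-dependent and $\mathcal K(\mathfrak F_2,m)=0$;*

(ii) *if $M=1$ and $m$ divides $h$, then $\mathcal K(\mathfrak F_2,m)\le\kappa:=30b^2h\sqrt J/n$ with probability at least $11/12$.*

*For every estimator $\tilde f$ with values in $\mathfrak F_1\cup\mathfrak F_2$, there are a law in the family and a nonrandom $f\in\mathfrak F_1\cup\mathfrak F_2$ such that*
$$\Pr\big(\sqrt n\,[\mathcal R(\tilde f)-\mathcal R(f)]\ge\gamma/72\big)\ge1/3 .$$

To interpret this, fix $\tau>\ln16$ and put $L=\log_2|\mathfrak F_2|$. By (4), any fixed multiple of the Gaussian, bootstrap and variance terms is below $\gamma/144$ once $J$ is at least some constant $J_0$. The remainder must then be at least $\gamma/144$.

* In case (i), take $J=J_0$ and $h=\lfloor m/J_0\rfloor$. For $m\ge J_0$ and $Lm\le n$, this gives $\gamma\asymp bL\sqrt{m/n}$, the first term of (2).
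* In case (ii), $\gamma=L^{3/4}(\kappa/30)^{1/2}$, the second term of (2). As $h$ varies, $\kappa/b^2$ ranges from order $m\sqrt L/n$ to order $L^{-1/2}$. Below this range the first term dominates. Above it, the bound of order $b\sqrt L$ from Azuma's inequality takes over.

The exponent of $\kappa$ in Corollary 2(i) is also exact. Take $M=m=1$, $h=\lfloor n/J\rfloor$ and $b=J^{-1/p}$. Then $\ln N(u,\mathfrak F_2,d_n)\le(2/u)^p$ and $\gamma\asymp\kappa^{(2-p)/(4+p)}$.

### 2.3 Remarks on the conditions

Sancetta (2010, Sect. 2.3) asks whether $d_n$ can be weakened so as to admit less smooth classes. Condition 2(iii) does this with conditional brackets, a device that goes back at least to van de Geer (1995). For example, take the classification losses $1\{y\ne1\{x>\theta\}\}$ with $x,\theta\in[0,1]$. If the conditional densities of the covariates are bounded by $B$, then $\lceil B/s\rceil$ brackets suffice, and Corollary 2(ii) applies.

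Under Condition 1, the forecastable part of $Q$ is within $\Delta\asymp\kappa\sqrt\ell$ of its mean (see the proof of Lemma 7). The second term of (2) is thus of order $\sqrt{\ell\Delta}$, as in Chatterjee's (2005) comparison of two Gaussian vectors. If only the entrywise discrepancy $\Delta\in[1/n,1/\ell]$ is known and $b=1$, Example 2 gives the weaker order $\sqrt\ell\,(\ell\Delta)^{1/4}$. We do not know whether $\sqrt{\ell\Delta}$ is attainable from that information alone, and the related question left open by Su and Sun is not settled here. The dependence on $\varepsilon$ is not claimed to be optimal.

## 3 Technical details and proofs

**Notation 3** Write $A[v]=v^\top Av$ and $\langle A,B\rangle=\operatorname{tr}(AB)$, and let $e_f$ be the coordinate vectors.

At the end of each block, the unobserved part of $Y_n$ is replaced by a Gaussian vector. Its covariance is a slightly inflated forecast of the remaining second moments. A smoothed exponential of the maximum then becomes a supermartingale, apart from a charge for revisions of the forecast.

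Gaussian completion is classical (Bolthausen 1982), and the smooth maximum is used as in Chatterjee (2005). Belloni and Oliveira (2018, Remark 1) suggested using predictable projections, but could not do so in the entrywise norm. Tropp (2026) gives a related exponential comparison for matrix martingales with a fixed Gaussian reference. Information functionals of smoothing weights appear in Chernozhukov et al. (2026) and Jirak et al. (2026). The main new step is Lemma 2, which controls the Hessian under displacements of any size. Standard facts are collected in Sect. 3.5.

### 3.1 Reduction of the conditional risk

**Lemma 1** *For $f_k\in\mathfrak F_k$,*
$$\sqrt n\,[\mathcal R(\hat f)-\mathcal R(f_k)]\le pen_n(\mathfrak F_k)-Y_n(f_k)+\sup_j\Big\{\sup_{\mathfrak F_j}Y_n-pen_n(\mathfrak F_j)\Big\}.$$

*Proof* The left side equals $\sqrt n[\mathcal R_n(\hat f)-\mathcal R_n(f_k)]+Y_n(\hat f)-Y_n(f_k)$. By the definition of $\hat f$, the first term is at most $pen_n(\mathfrak F_k)-pen_n(\mathfrak F_{\hat k})$. □

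### 3.2 Uniform bound for $Y_n(f)$

#### 3.2.1 A Gaussian potential

Fix a finite set $\mathfrak G$ and $0<\lambda\le\beta$, and put $\alpha=\lambda/\beta$. For $x\in\mathbb R^{\mathfrak G}$, define
$$\phi(x)=\Big(\sum_fe^{\beta x_f}\Big)^\alpha,\qquad\mu_f(x)=\frac{e^{\beta x_f}}{\sum_ge^{\beta x_g}},\qquad p_{fg}=\phi\,\mu_f\mu_g .$$
For $A\succeq0$, put
$$\Phi(x,A)=\mathbb E\phi(x+G_A),\qquad W_{fg}(x,A)=\mathbb Ep_{fg}(x+G_A),\qquad H=\nabla_x^2\Phi .$$
Then $\sum_{f,g}W_{fg}=\Phi$. Write $\mu(v)=\sum_f\mu_fv_f$. Differentiation gives
$$\partial_v^2\phi=\lambda\beta\phi\,\{\operatorname{Var}_\mu(v)+\alpha\mu(v)^2\},\tag{5}$$
$$\nabla\ln p_{fg}=\beta\{e_f+e_g-(2-\alpha)\mu\},\qquad\nabla^2\ln p_{fg}=-(2-\alpha)\beta^2(\operatorname{diag}\mu-\mu\mu^\top).\tag{6}$$
By (5),
$$H=\lambda\beta\sum_{f,g}W_{fg}B_{fg},\qquad B_{fg}=\alpha e_fe_f^\top+\tfrac{1-\alpha}2(e_f-e_g)(e_f-e_g)^\top\succeq0,\tag{7}$$
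and $|\langle B_{fg},D\rangle|\le2\|D\|$ for symmetric $D$. In particular, $\Phi$ is convex in $x$ and nondecreasing in $A$.

Now fix $(x,A)$. For a vector $v$ and a matrix $P\succeq0$, let
$$V(v,P)=\Phi(x+v,A+P)-\Phi(x,A)-\nabla_x\Phi(x,A)\cdot v .$$
This is nonnegative, convex in $v$ and nondecreasing in $P$. Where arguments are omitted, $\Phi,W,H$ are evaluated at $(x,A)$, their primed versions at $(x+v,A+P)$, and $V$ at $(v,P)$.

**Lemma 2** (Movement of the Hessian) *For all $v$ and $P\succeq0$,*
$$\sum_{f,g}\frac{(W'_{fg}-W_{fg})^2}{W'_{fg}+W_{fg}}\le\frac{16}\alpha V.\tag{8}$$
*Consequently, for $T\succeq0$, symmetric $D$ and $0<\eta\le1$,*
$$\langle H',T\rangle\le(1+\eta)\langle H,T\rangle+96\eta^{-1}\beta^2\|T\|V,\tag{9}$$
$$|\langle H'-H,D\rangle|\le8\|D\|\sqrt{\lambda\beta^3(\Phi+\Phi')V}.\tag{10}$$
*Inequality (9) also holds with $H$ and $H'$ interchanged.*

*Proof* By (5) and (6),
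$$\sum_{f,g}\frac{(\partial_vp_{fg})^2}{p_{fg}}=\beta^2\phi\{2\operatorname{Var}_\mu(v)+\alpha^2\mu(v)^2\}\le\frac2\alpha\partial_v^2\phi .$$
Since $\partial_v^2p=(\partial_vp)^2/p+p\,\partial_v^2\ln p$, we also have $\sum_{f,g}|\partial_v^2p_{fg}|\le(4/\alpha)\partial_v^2\phi$. Average over $G_A$, using the Cauchy–Schwarz inequality for the first bound. At every point,
$$\sum_{f,g}\frac{(\partial_vW_{fg})^2}{W_{fg}}\le\frac2\alpha H[v],\qquad\sum_{f,g}|\partial_v^2W_{fg}|\le\frac4\alpha H[v].\tag{11}$$

For $u,u_0>0$, let
$$\psi(u,u_0)=\frac{(u-u_0)^2}{u+u_0}=u-3u_0+\frac{4u_0^2}{u+u_0}.$$
Then $|\partial_u\psi|\le3$ and $0\le\partial_u^2\psi=8u_0^2/(u+u_0)^3\le2/u$. Put
$$\Lambda(s)=\sum_{f,g}\psi\big(W_{fg}(x+sv,A),W_{fg}(x,A)\big).$$
This function and its first derivative vanish at zero. By the chain rule and (11), its second derivative is at most $(2\cdot2+3\cdot4)\alpha^{-1}H(x+sv,A)[v]$. Integrating against $1-s$ over $[0,1]$ proves (8) for $P=0$.

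For general $P$, we have $W'_{fg}=\mathbb EW_{fg}(x+v+G_P,A)$ and $V(v,P)=\mathbb EV(v+G_P,0)$. Since $\psi$ is convex in $u$, Jensen's inequality gives (8).

If $u>(1+\eta)u_0$, then $(u-u_0)/(u+u_0)\ge\eta/3$. Hence, in every case, $u\le(1+\eta)u_0+3\psi(u,u_0)/\eta$. Insert this in (7) and use (8) and $0\le\langle B_{fg},T\rangle\le2\|T\|$ to obtain (9). The symmetry of $\psi$ gives the interchanged version.

Finally, (8) and Cauchy–Schwarz give $\sum_{f,g}|W'_{fg}-W_{fg}|\le4\sqrt{(\Phi+\Phi')V/\alpha}$. With (7), this is (10). □

The next result bounds the cost of revising the covariance.

**Lemma 3** (Revision) *Let $D$ be symmetric with $A+P+D\succeq0$, let $0<\eta\le1/10$, and put $z=16\lambda\beta^3\|D\|^2/\eta$. Then*
$$e^{-2z}\,\Phi(x+v,A+P+D)\le\Phi'+\eta V+\tfrac12\langle H,D\rangle+z\Phi .$$

*Proof* Put $u=\lambda\beta^3\|D\|^2\le z/160$, $y=\langle H',D\rangle/(2\Phi')$ and $y_0=\langle H,D\rangle/(2\Phi)$. By (7), both $|y|$ and $|y_0|$ are at most $\lambda\beta\|D\|\le\sqrt u$.

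By (6), the absolute entries of $\nabla^2p_{fg}$ sum to at most $(16+4)\beta^2p_{fg}$. Along the path $(x+v,A+P+sD)$, $0\le s\le1$, Lemma 9(i) therefore gives
$$\partial_s\Phi=\tfrac12\langle H,D\rangle,\qquad|\partial_sW_{fg}|\le10\beta^2\|D\|W_{fg}.$$
By (7), $\partial_s^2\ln\Phi\le\partial_s^2\Phi/\Phi\le10u$ on this path. Taylor's formula yields
$$e^{-2z}\Phi(x+v,A+P+D)\le\Phi'e^{y+5u-2z}\le\Phi'e^{y-z}.$$

If $z>1/4$, then $\sqrt u\le z$. Thus $e^{y-z}\le1$ and $y_0+z\ge0$, which proves the claim.

If $z\le1/4$, the inequality $e^s\le1+s+s^2$, valid for $s\le1$, gives
$$e^{y-z}\le1+y-z+2u+2z^2\le1+y-z/4 .$$
Moreover, by (10),
$$\Phi'y-\Phi y_0\le4\sqrt{u(\Phi+\Phi')V}\le\eta V+\tfrac z4(\Phi+\Phi').$$
The last two displays give $\Phi'e^{y-z}\le\Phi'+\eta V+\Phi y_0+z\Phi/4$. □

#### 3.2.2 A supermartingale over blocks

**Lemma 4** (One block) *Let $0<\eta\le1/10$ and $\beta\le\eta\sqrt{n/m}/(20b)$. Let $\Xi$ be a sum of at most $m$ martingale differences $\xi_i$ with $\|\xi_i\|\le2b/\sqrt n$. Let $P\succeq0$ be random with $\|P\|\le2mb^2/n$, and let $P_0$ be nonrandom with*
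$$\|P_0\|\le6mb^2/n,\qquad P_0\succeq(1+10\eta)\,\mathbb E\Big(\sum_i\xi_i\xi_i^\top+P\Big).$$
*Then $(1+\eta)\,\mathbb EV(\Xi,P)\le V(0,P_0)$.*

*Proof* Write $\bar V=\mathbb EV(\Xi,P)<\infty$ and $V_0=V(0,P_0)$, and let $\Xi_i$ be the partial sums. Expand one increment at a time. The linear terms have mean zero, so
$$\bar V=\sum_i\mathbb E\int_0^1(1-s)H(x+\Xi_{i-1}+s\xi_i,A)[\xi_i]\,ds+\frac12\mathbb E\int_0^1\langle H(x+\Xi,A+sP),P\rangle\,ds .$$
The vector $\Xi_{i-1}+s\xi_i$ is a convex combination of two conditional expectations of $\Xi$. Hence $\mathbb EV(\Xi_{i-1}+s\xi_i,0)\le\bar V$. Also $\mathbb EV(\Xi,sP)\le\bar V$. Applying (9) to each integrand gives
$$\bar V\le\frac{1+\eta}{2(1+10\eta)}\langle H,P_0\rangle+\frac{288\beta^2mb^2}{\eta n}\bar V\le\frac{1+\eta}{2(1+10\eta)}\langle H,P_0\rangle+\eta\bar V .$$

Next, $V_0=\frac12\int_0^1\langle H(x,A+sP_0),P_0\rangle\,ds$ and $V(0,sP_0)\le V_0$. The interchanged form of (9) gives
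$$\tfrac12\langle H,P_0\rangle\le(1+\eta)V_0+48\eta^{-1}\beta^2\|P_0\|V_0\le(1+2\eta)V_0 .$$
It remains to note that $(1+\eta)^2(1+2\eta)/(1-\eta)\le1+10\eta$ on $[0,1/10]$. Indeed, the left side is convex and the inequality holds at both endpoints. □

**Lemma 5** (Gaussian comparison) *Let $\zeta_i\in\mathbb R^{\mathfrak G}$ be adapted with $\|\zeta_i\|\le b$, and let $Y_n=n^{-1/2}\sum_i(\mathbb E_{i-1}\zeta_i-\zeta_i)$. Put $w=\mathbb E\max_fG_\Sigma(f)$, $\sigma^2=\max_f\Sigma(f,f)$ and $\ell=1+t+\ln|\mathfrak G|$, where $t>0$. On $\{\mathcal K(\mathfrak G,m)\le\kappa\}$ up to probability $e^{-t}$,*
$$\max_fY_n(f)\le(1+\varepsilon)(w+\sigma\sqrt{2t})+\frac{200\,b\ell}\varepsilon\sqrt{\frac mn}+\frac{16\,\ell^{3/4}\kappa^{1/2}}{\varepsilon^{1/4}}.$$

*Proof* Put $\eta=\varepsilon/10$ and $\vartheta=1+\varepsilon$, and take $\lambda\le\beta\le\varepsilon\sqrt{n/m}/(200b)$. Write $\mathbb E^a=\mathbb E_{am}$ and $\xi_i=n^{-1/2}(\mathbb E_{i-1}\zeta_i-\zeta_i)$. Define
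$$S_a=\sum_{i\le am\wedge n}\xi_i,\qquad A_a=\mathbb E^a\Big(\vartheta Q_{a+1}+\vartheta^2\sum_{a'\ge a+2}Q_{a'}\Big)\succeq0 .$$

Fix a block $a$ and condition on time $(a-1)m$. Set $x=S_{a-1}$, $\Xi=S_a-S_{a-1}$ and
$$A=\vartheta^2\mathbb E^{a-1}\sum_{a'\ge a+2}Q_{a'},\quad P=\vartheta\mathbb E^aQ_{a+1},\quad P_0=\vartheta\mathbb E^{a-1}(Q_a+P),\quad D=\vartheta^2D_a .$$
Then
$$A_{a-1}=A+P_0,\qquad A_a=A+P+D,\qquad\mathbb E^{a-1}D=0 .$$
Since $\mathbb E_{i-1}\xi_i\xi_i^\top\preceq n^{-1}\mathbb E_{i-1}\zeta_i\zeta_i^\top$ and $\|Q_a\|\le mb^2/n$, the hypotheses of Lemma 4 hold conditionally.

Apply Lemma 3 with $v=\Xi$. The corresponding value of $z$ satisfies $z_a\le2560\lambda\beta^3\|D_a\|^2/\varepsilon$. Taking expectations and using Lemma 4,
$$\begin{aligned}\mathbb E^{a-1}\big[e^{-2z_a}\Phi(S_a,A_a)\big]&\le\Phi(x,A)+(1+\eta)\mathbb E^{a-1}V(\Xi,P)+\Phi(x,A)\,\mathbb E^{a-1}z_a\\&\le\Phi(x,A+P_0)\,(1+\mathbb E^{a-1}z_a).\end{aligned}$$
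Hence
$$\Phi(S_a,A_a)\exp\Big\{-\sum_{a'\le a}(2z_{a'}+\mathbb E^{a'-1}z_{a'})\Big\}$$
is a nonnegative supermartingale.

After the last block, $A_a=0$ and $\Phi(S_a,0)\ge\exp(\lambda\max_fY_n(f))$. At the start, $A_0\preceq\vartheta^2\Sigma$. Since $\phi(x)\le|\mathfrak G|^\alpha e^{\lambda\max_fx_f}$, Lemma 9(ii) gives
$$\lambda^{-1}\ln\Phi(0,A_0)\le\beta^{-1}\ln|\mathfrak G|+\vartheta w+\lambda\vartheta^2\sigma^2/2 .$$
By Markov's inequality, on $\{\mathcal K\le\kappa\}$ up to probability $e^{-t}$,
$$\max_fY_n(f)\le\vartheta w+\frac{\lambda\vartheta^2\sigma^2}2+\frac t\lambda+\frac{\ln|\mathfrak G|}\beta+\frac{5120\beta^3\kappa^2}\varepsilon .$$
The result follows on choosing
$$\frac1\beta=\frac{200b}\varepsilon\sqrt{\frac mn}+10\Big(\frac{\kappa^2}{\varepsilon\ell}\Big)^{1/4},\qquad\frac1\lambda=\frac{\vartheta\sigma}{\sqrt{2t}}+\frac1\beta .\qquad\square$$

**Lemma 6** (Discretization) *Under Condition 2, $\sup_{\mathfrak F_k}Y_n\le\max_{\mathfrak G_k}Y_n+\omega_k$ on $\Omega_0$ up to probability $e^{-t_k}$.*

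*Proof* Case (i) is trivial.

In case (ii), the Azuma–Hoeffding inequality gives $\Pr(Y_n(f)-Y_n(g)>d_n(f,g)\sqrt{2u})\le e^{-u}$. For $j\ge1$, take a minimal net of radius $s_j=s2^{-j}$ and size $N_j$, and use $\mathfrak G_k$ at level zero. Link each point of level $j$ to a point of level $j-1$ within distance $s_{j-1}$. Except with probability $\sum_{j\ge1}e^{-t_k-j}\le e^{-t_k}$, every link at every level $j$ has increment at most $s_{j-1}\sqrt{2(\ln N_j+t_k+j)}$. These bounds sum to at most $\omega_k$. The union of the nets is dense and $|Y_n(f)-Y_n(g)|\le2\sqrt n\,d_n(f,g)$, so the claim follows.

In case (iii), if $f$ and $g$ lie in $[l,u]$, then $Y_n(f)-Y_n(g)\le\sqrt n\,[\mathcal R(u-l)+\mathcal R_n(u-l)]$. By Lemma 10(i) with $\varepsilon=1$, except with probability $e^{-t_k}$, all brackets satisfy $\mathcal R_n(u-l)\le2\mathcal R(u-l)+2b_k\ell_k/n$. □

### 3.3 Proof of Theorem 1

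Apply Lemmas 5 and 6 to each model $j$ with $t=t_j$. On $\Omega_0$ up to probability $2\sum_je^{-t_j}\le2e^{-\tau}$,
$$\sup_{\mathfrak F_j}Y_n\le(1+\varepsilon)\Gamma_j+\rho_j+\omega_j\qquad\text{for all }j.$$
Next apply Lemma 5 with $t=\tau$ to the scalar sequence $-\zeta_i(f_k)$. Its Gaussian width is zero, and its total revision is at most $\mathcal K(\mathfrak G_k,m_k)$. Thus $-Y_n(f_k)\le(1+\varepsilon)\sigma_k\sqrt{2\tau}+\rho_k$ on $\Omega_0$ up to probability $e^{-\tau}$. Insert both bounds in Lemma 1. □

### 3.4 Proof of the other results

*Proof of Corollary 1* Take $c_i(f)=\mathbb E_{i-1}f(Z_i)$ and $x_j=\ln K$. By (S2), there are finite nets, independent of $n$ and with $f_k\in\mathfrak G_k$, for which $\omega_j\le\delta/4$.

On these nets, (S1) and bounded convergence give $\mathbb E\|Q-\sigma\|^2\to0$. Hence $\Gamma_j$ has a finite limit, which is at most $\mathbb E\sup_{\mathfrak F_j}\mathbb G+\sigma_{\mathfrak F}\sqrt{2t_j}$. Fix $\varepsilon$ so small that the factors $1+\varepsilon$ in Theorem 1 eventually cost at most $\delta/4$.

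Example 2 applies with some $m_j=o(n)$. Put $\kappa_j=b_j^2(m_j/n)^{1/4}$ and $\Omega_0=\bigcap_j\{\mathcal K(\mathfrak G_j,m_j)\le\kappa_j\}$. Then $\Pr(\Omega_0)\to1$ by Markov's inequality, and $\rho_j\to0$. Theorem 1 gives the result. □

*Proof of Corollary 2* In each case add $f_k$ to the net. For (i), use the radius $s=\max\{(m/n)^{1/(2+p)},\kappa^{2/(4+p)}\}\le1$. Then $\ell_k\le Cs^{-p}$, so $\omega_k$ and both terms of $\rho_k$ are at most $Cs^{1-p/2}$. For (ii), use $s=1/n$. Then $\ell_k\le C\ell$ and $\omega_k\le C\ell/\sqrt n$. □

The bootstrap requires two further comparisons. For $A\succeq0$, write $\Gamma(A)=\mathbb E\max_fG_A(f)+\sqrt{2t\max_fA(f,f)}$, where the expectation is over $G_A$ only.

**Lemma 7** *In the setting of Lemma 5, let $\rho$ be the sum of its two remainder terms. There is an absolute constant $C$ such that, on $\{\mathcal K\le\kappa\}$ up to probability $e^{-t}$,*
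$$\Gamma(\Sigma)\le(1+\varepsilon)\Gamma(Q)+C\rho,\qquad\Gamma(Q)\le(1+\varepsilon)\Gamma(\Sigma)+C\rho .$$

*Proof* Put $\tilde Q=\sum_a\mathbb E^{a-2}Q_a$. Telescoping gives $\tilde Q-\Sigma=\sum_aD_a$. Let $v$ be of the form $e_f$ or $e_f-e_g$, and put $t'=t+\ln(6|\mathfrak G|^2)\le2\ell$.

Since $|D_a[v]|\le4\|D_a\|$, Lemma 10(ii) gives $|\tilde Q[v]-\Sigma[v]|\le8\kappa\sqrt{t'}$ on $\{\mathcal K\le\kappa\}$ up to probability $2e^{-t'}$. Since $0\le Q_a[v]\le4mb^2/n$, Lemma 10(i) applies separately to the even and the odd blocks. It compares $Q[v]$ with $\tilde Q[v]$ in both directions, except with probability $4e^{-t'}$. A union bound over $v$ yields, for all these vectors,
$$\Sigma[v]\le(1+\varepsilon)Q[v]+\delta,\qquad Q[v]\le(1+\varepsilon)\Sigma[v]+\delta,\qquad\delta=C\Big(\frac{mb^2\ell}{\varepsilon n}+\kappa\sqrt\ell\Big).$$

Use Lemma 9(iii) to compare $G_\Sigma$ with the independent sum $\sqrt{1+\varepsilon}\,G_Q+\sqrt{\delta/2}\,G_I$. Together with the bounds for $v=e_f$, this gives
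$$\Gamma(\Sigma)\le\sqrt{1+\varepsilon}\,\Gamma(Q)+\sqrt{\delta\ln|\mathfrak G|}+\sqrt{2t\delta}.$$
The same holds with $Q$ and $\Sigma$ interchanged. Finally, $\sqrt{\delta\ell}\le C\rho$. □

**Lemma 8** *Let $v_1,\dots,v_n\in\mathbb R^{\mathfrak G}$ be fixed with $\|v_i\|\le b/\sqrt n$. Let $(\pi_i)$ and $(\pi_i')$ be two sequences of weights as in Sect. 2.1. For a constant $C$ depending only on their laws,*
$$\mathbb E\max_f\sum_i\pi_iv_i(f)\le(1+\varepsilon)\,\mathbb E\max_f\sum_i\pi_i'v_i(f)+\frac{Cb\ln|\mathfrak G|}{\varepsilon\sqrt n}.$$

*Proof* Let $F(x)=\beta^{-1}\ln\sum_fe^{\beta x_f}$. Its Hessian form is $\frac\beta2\sum_{f,g}\mu_f\mu_g(v_f-v_g)^2$. Shifting $x$ by $u$ multiplies this by a factor between $e^{-4\beta\|u\|}$ and $e^{4\beta\|u\|}$ (cf. Bach 2010). Put $s=4\beta b/\sqrt n$. For a centred variable $X$, Taylor's formula places $\mathbb EF(x+Xv_i)-F(x)$ between the two numbers
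$$\tfrac12\nabla^2F(x)[v_i]\;\mathbb EX^2e^{\pm s|X|}.$$

Take $s=c\varepsilon$, with $c$ small enough in terms of the two laws. Then
$$\mathbb E\pi_1^2e^{s|\pi_1|}\le1+C_1s\le(1+\varepsilon)^2(1-C_1s)\le(1+\varepsilon)^2\,\mathbb E(\pi_1')^2e^{-2s|\pi_1'|}.$$
Hence $\mathbb EF(x+\pi_iv_i)\le\mathbb EF(x+(1+\varepsilon)\pi_i'v_i)$ for every $x$. Replace the weights one at a time, and use $0\le F(x)-\max_fx_f\le\beta^{-1}\ln|\mathfrak G|$. □

*Proof of Theorem 2* For Gaussian weights and $t=t_j$, $\hat\Gamma_j(\mathfrak G_j)=\Gamma(Q)$. Apply Lemma 7 to each model. Then, conditionally on the data, apply Lemma 8 in both directions between Gaussian weights and the given ones. Using $\varepsilon/3$ in both lemmas gives (3), because $(1+\varepsilon/3)^2\le1+\varepsilon$ and $\rho_j$ increases by a factor of at most three.

For the oracle inequality, combine Theorem 1 and (3), each with $\varepsilon/3$, and use $\hat\Gamma_j(\mathfrak G_j)\le\hat\Gamma_j(\mathfrak H_j)$. □

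The lower bound uses a binary tree with repeated noisy labels, as in Ben-David et al. (2009). It rests on the fact that the conditional risk under a mixture can differ from that under each of its components.

*Proof of Theorem 3*

*Construction.* Divide the first $MJh$ times into $M$ rounds, each with $J$ stages of length $h$. Put $\delta=1/(18\sqrt h)$. For $\theta\in\{\pm1\}^{M\times J}$, define the law $P_\theta$ as follows. In stage $j$ of round $r$,
$$Z_i=(r,\theta_{r,<j},U_i),\qquad\theta_{r,<j}=(\theta_{r1},\dots,\theta_{r,j-1}),$$
where the $U_i$ are independent signs with mean $\delta\theta_{rj}$. After time $MJh$, $Z_i$ is a dummy symbol. The family consists of all the $P_\theta$ and their uniform mixture $\bar P$.

The model $\mathfrak F_2$ consists of the functions
$$f_u(Z_i)=-b\,u_{rj}U_i\,1\{u_{r,<j}=\theta_{r,<j}\},\qquad u\in\{\pm1\}^{M\times J},$$
which vanish at the dummy symbol. The model $\mathfrak F_1$ consists of the constant $f_0=-\gamma/(24\sqrt n)$.

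*Risk.* Under $P_\theta$, $\sqrt n\,\mathcal R(f_\theta)=-\gamma/18$. Thus choosing $f_0$ loses $\gamma/72$ against $f_\theta$.

Under $\bar P$, let $i$ lie in stage $j$ of round $r$. Given the past and $\theta_{r,<j}$, the mean of $\theta_{rj}$ is
$$\nu_i=\tanh\Big(\operatorname{artanh}(\delta)\sum_lU_l\Big),$$
where the sum is over earlier times in the same stage. Hence $|\mathbb E_{i-1}f_u(Z_i)|\le b\delta|\nu_i|$ for every $u$, and
$$\mathbb E|\nu_i|\le2\delta\sqrt{h+\delta^2h^2}\le1/6 .$$
By Markov's inequality, with probability at least $2/3$ the average of the $|\nu_i|$ is at most $1/2$. On that event $\sqrt n\,\mathcal R(f_u)\ge-\gamma/36$ for all $u$, so every element of $\mathfrak F_2$ loses at least $\gamma/72$ against $f_0$.

If $\bar P(\tilde f=f_0)\ge1/3$, the same inequality holds under some $P_\theta$, and we take $f=f_\theta$. Otherwise, with $\bar P$-probability at least $1/3$, both $\tilde f\in\mathfrak F_2$ and the above event occur, and we take $f=f_0$.

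*Complexity.* The assertions in (4) about $\mathfrak F_1$ are immediate, and both $\sigma_2$ and $\hat\sigma(\mathfrak F_2)$ are at most $b\sqrt{MJh/n}\le\gamma/\sqrt J$.

In a given round, let $T_j$ be the sum of $n^{-1/2}\pi_if_\theta(Z_i)$ over the first $j$ stages. The contribution of this round to the bootstrap process at $f_u$ is either $T_J$ or $2T_{j-1}-T_j$, where $j$ is the first stage at which $u$ and $\theta$ differ. Doob's inequality gives $\mathbb E^*\max_j|T_j|\le2b\sqrt{Jh/n}$. Summing over rounds, $\hat w(\mathfrak F_2)\le6\gamma/\sqrt J$.

Under $P_\theta$ the matrix $Q$ is nonrandom, so Gaussian weights give the same bound for $w_2$. Under $\bar P$, $\Sigma$ is the covariance of
$$b\sqrt{h/n}\sum_{r,j}2^{-(j-1)/2}u_{rj}\,g(r,u_{r,<j}),$$
where the $g(\cdot)$ are independent standard normal variables. Therefore
$$w_2\le bM\sqrt{h/n}\sum_{j\ge1}2^{-(j-1)/2}\sqrt{2j\ln2}\le8bM\sqrt{h/n}\le8\gamma/\sqrt J .$$

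*Revisions.* Under $P_\theta$ the observations are independent, so $\mathcal K=0$. Under $\bar P$ the rounds are independent, which proves (i).

For (ii), omit the round index. A time in stage $j'$ contributes
$$b^2n^{-1}u_{j'}v_{j'}\,1\{u_{<j'}=v_{<j'}=\theta_{<j'}\}$$
to $Q(f_u,f_v)$. At a time $i$ in stage $j$, the string $\theta_{<j}$ is known. For $j'>j$, the conditional probability of $\{\theta_{<j'}=u_{<j'}\}$ is then
$$1\{\theta_{<j}=u_{<j}\}\,(1+u_j\mathbb E_i\theta_j)\,2^{j-j'}.$$
So the forecast of any sum of future contributions has norm at most $3b^2h/n$. By the tower law, $\|D_a\|\le6b^2h/n$ for the first block of a stage. For the other blocks of stage $j$, the same formula gives
$$\|D_a\|\le(b^2h/n)\,|\mathbb E^a\theta_j-\mathbb E^{a-1}\theta_j|.$$
The second moments of the martingale increments $\mathbb E^a\theta_j-\mathbb E^{a-1}\theta_j$ sum to at most one. Hence $\mathbb E\mathcal K^2\le2\cdot37J(b^2h/n)^2$. Markov's inequality gives $\Pr(\mathcal K>\kappa)\le74/900<1/12$. □

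### 3.5 Supplementary lemmata

The first lemma lists three known facts: Gaussian interpolation (integration by parts, as in Chatterjee 2005), Gaussian concentration (Boucheron et al. 2013, Theorem 5.5) and the Sudakov–Fernique inequality (Chatterjee 2005, Theorem 1.1).

**Lemma 9** *Let $A,A'\succeq0$.*

(i) *If $g$ is smooth and it and its derivatives grow at most exponentially, then, for $A_s=(1-s)A+sA'$,*
$$\frac d{ds}\mathbb Eg(G_{A_s})=\frac12\mathbb E\langle\nabla^2g(G_{A_s}),A'-A\rangle .$$

(ii) *For $\lambda>0$, $\ln\mathbb Ee^{\lambda\max_fG_A(f)}\le\lambda\mathbb E\max_fG_A(f)+\frac{\lambda^2}2\max_fA(f,f)$.*

(iii) *If $A[e_f-e_g]\le A'[e_f-e_g]$ for all $f,g$, then $\mathbb E\max_fG_A(f)\le\mathbb E\max_fG_{A'}(f)$.*

**Lemma 10** *Let $(X_a)$ be a finite, bounded, adapted sequence, and let $t>0$.*

(i) *Suppose $0\le X_a\le c$, and put $S=\sum_aX_a$ and $\tilde S=\sum_a\mathbb E_{a-1}X_a$. For $0<\varepsilon\le1$, each of the inequalities $S\le(1+\varepsilon)\tilde S+2ct/\varepsilon$ and $\tilde S\le(1+\varepsilon)S+2ct/\varepsilon$ fails with probability at most $e^{-t}$.*

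(ii) *If $\mathbb E_{a-1}X_a=0$, then $\sum_aX_a\le2v\sqrt t$ on $\{\sum_a(X_a^2+\mathbb E_{a-1}X_a^2)\le v^2\}$ up to probability $e^{-t}$.*

*Proof* For (i), convexity gives $\mathbb E_{a-1}e^{sX_a/c}\le\exp\{(e^s-1)\mathbb E_{a-1}X_a/c\}$. Apply Markov's inequality to the resulting supermartingale with $s=\pm\varepsilon$, and use $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$ and $1-e^{-\varepsilon}\ge\varepsilon/(1+\varepsilon)$.

For (ii), the inequality $e^{y-y^2}\le1+y+y^2$ holds for all real $y$. It shows that $\exp\{s\sum_aX_a-s^2\sum_a(X_a^2+\mathbb E_{a-1}X_a^2)\}$ has mean at most one. Take $s=\sqrt t/v$; the case $v=0$ is trivial. □

## References

Arlot, S. (2009). Model selection by resampling penalization. *Electronic Journal of Statistics*, 3, 557–624.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 384–414.

Bartlett, P., Boucheron, S., Lugosi, G. (2002). Model selection and error estimation. *Machine Learning*, 48, 85–113.

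Belloni, A., Oliveira, R. I. (2018). A high dimensional central limit theorem for martingales, with applications to context tree models. arXiv:1809.02741.

Ben-David, S., Pál, D., Shalev-Shwartz, S. (2009). Agnostic online learning. *Conference on Learning Theory*.

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Annals of Probability*, 10, 672–688.

Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration inequalities*. Oxford: Oxford University Press.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334, 495–500.

Cattaneo, M. D., Masini, R. P., Underwood, W. G. (2022). Yurinskii's coupling for martingales. arXiv:2210.00362.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

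Dawid, A. P. (1984). Statistical theory: the prequential approach. *Journal of the Royal Statistical Society Series A*, 147, 278–292.

Fromont, M. (2007). Model selection by bootstrap penalization for classification. *Machine Learning*, 66, 165–207.

Hannan, E. J. (1973). Central limit theorems for time series regression. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 26, 157–170.

Jirak, M., Peer, D., Wu, W. B. (2026). Gaussian approximation for maxima under physical dependence. arXiv:2612.26982.

Koltchinskii, V. (2001). Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory*, 47, 1902–1914.

Lerasle, M. (2011). Optimal model selection for density estimation of stationary data under various mixing conditions. *Annals of Statistics*, 39, 1852–1877.

Rakhlin, A., Sridharan, K., Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161, 111–153.

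Sancetta, A. (2010). Bootstrap model selection for possibly dependent and heterogeneous data. *Annals of the Institute of Statistical Mathematics*, 62, 515–546.

Su, Z.-Y., Sun, X. (2026). Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929.

Tropp, J. A. (2026). Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Annals of Statistics*, 23, 1779–1801.

Ziemann, I., Tu, S., Pappas, G. J., Matni, N. (2024). Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. *International Conference on Machine Learning*.
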